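# Exact Calibration of High-Dimensional Precision Matrices by Oracle Sample Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—A weighted sample covariance matrix with a ridge term has one free parameter per observation. We determine how many observations are needed before an oracle, choosing these parameters nonnegative, can reproduce the precision matrix exactly. For centered Gaussian or elliptical data in dimension $M$, with any covariance that is not a multiple of the identity, the critical sample size $N_{\rm or}$ has a Gaussian limit law. In the real case $(N_{\rm or}-M^2)/M$ tends to $\mathcal N(1+\frac{4}{3\pi},1)$. In the circular complex case $(N_{\rm or}-2M^2)/M$ tends to $\mathcal N(\frac4{3\pi},2)$. The same laws give the probability that a frame of uniformly random unit vectors is scalable, throughout the critical window. The term $4/(3\pi)$ is absent from Wendel's formula for symmetric random points. Thus replacing the rank-one sample matrices by Gaussian matrices predicts the right threshold but the wrong transition probabilities.**

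***Index Terms*—Phase transition, precision matrix estimation, random convex cones, random matrix theory, sample weighting, scalable frames.**

## I. Introduction

Shrinkage estimators of a precision matrix are usually judged against an oracle that tunes the same parameters while knowing the true covariance. Zhang, Rubio and Palomar [1] enlarged the linear shrinkage class of [2] by giving each of the $N$ observations its own nonnegative weight. For $N$ proportional to the dimension $M$, they argued that equal weights minimize the deterministic equivalents of three of their four losses.

The oracle of [1], however, minimizes the realized loss over $N+1$ parameters, while the target has of order $M^2$ entries. For large enough $N$ it makes no error at all, which equal weights cannot achieve. This paper finds the limiting distribution of the sample size at which that happens.

### A. Literature Review

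After whitening, and apart from the ridge, the question is whether the identity is a nonnegative combination of $N$ random rank-one matrices. Frames with this property were called scalable in [3], and bounds on the probability of scalability were given in [4].

Equivalently, one asks whether the origin lies in the convex hull of $N$ random points in a space of dimension $D$ of order $M^2$. For symmetric points in general position, Wendel [5] showed that the probability is

$$\mathsf P\{\mathrm{Bin}(N-1,\tfrac12)\ge D\};\tag{1}$$

see also Cover [6]. Wagner and Welzl [7] proved that (1) is an upper bound without symmetry. Hayakawa, Lyons and Oberhauser [8] extended that bound to singular laws. They also showed that $CD$ points suffice under a third-moment condition. Together these results place our transition at order $M^2$ but leave its constant open. A Boolean analogue was studied in [9].

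The closest sharp results concern ellipsoid fitting, a different feasibility problem built from the same rank-one matrices. Following Bandeira and Maillard [10], its threshold was shown to be $(1+o(1))M^2/4$ in [11]–[13]. The arguments in [10], [11], [13] compare rank-one matrices with Gaussian matrices. Such a comparison can locate our threshold up to $o(M^2)$. We are not aware of an earlier limit law inside the critical window for either problem.

### B. Methodology and Contributions

For Gaussian and elliptical data we obtain the leading term of the critical sample size, its correction of order $M$, and its Gaussian fluctuations. The correction to (1) has the same order as the width of the window, so the Gaussian comparison fails at this precision.

The proof has three parts.

1. An exact identity expresses the law of the critical size through the facets of a random cone.
2. A facet normal turns out to be slightly skewed: a fresh observation lies on its inner side with probability $\frac12+\frac{c}{M}+o(M^{-1})$, for an explicit $c>0$. We show this by bounding an oscillatory two-matrix integral to accuracy $e^{o(M)}$.
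3. A deconvolution argument converts this exponential-scale estimate into a limit law.

Counting facets met by a line goes back to [7], and induction on the dimension to [5], [6]. Our integral is of Kac–Rice type [14]. Changes of variables adapted to a trace statistic are familiar from Johansson's work [15]. A preliminary step, Lemma 2, adapts the separation of spikes from bulk in [11] and the universality argument of [10], [16].

### C. Organization of the Paper

Section II defines the critical sample size, and Section III states the limit theorem and its two ingredients. Sections IV and V treat the oracle and random frames. Section VI concludes. The longer proofs are in the appendices.

### Notation

$\mathbb H_n$ is the real vector space of real symmetric or complex Hermitian $n\times n$ matrices, and $\mathbb H_n^0$ is its traceless subspace. We use $\langle A,B\rangle=\mathrm{tr}\,AB$, extended bilinearly to complex combinations. The Euclidean or Frobenius norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and the Schatten norms are $\|\cdot\|_p$. $P_V$ is the orthogonal projection on $V$, and $\mathrm{pos}$ denotes the generated convex cone. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ may change between lines, and $\tilde O$ hides powers of $\log n$.

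## II. Exact Calibration: Problem Formulation

Let $\mathbf y_1,\mathbf y_2,\dots$ be centered observations with positive definite $M\times M$ covariance $\mathbf R$. Following [1], estimate $\mathbf R^{-1}$ by $\hat{\mathbf R}^{-1}$, where

$$\hat{\mathbf R}=\frac1N\sum_{i=1}^Nt_i\,\mathbf y_i\mathbf y_i^H+\rho\mathbf I,\qquad t_i\ge0,\quad\rho\ge0.\tag{2}$$

The quadratic loss and Stein's loss are

$$\frac1M|\hat{\mathbf R}^{-1}-\mathbf R^{-1}|^2,\qquad \frac1M\mathrm{tr}(\mathbf R\hat{\mathbf R}^{-1})-\frac1M\log\det(\mathbf R\hat{\mathbf R}^{-1})-1.$$

The oracle loss is the infimum over the positive definite matrices of the form (2). Let $N_{\rm or}$ be the first $N$ at which it vanishes.

The matrices (2) form a closed cone, and either loss tends to zero only when $\hat{\mathbf R}\to\mathbf R$. Hence $N_{\rm or}$ is the first $N$ for which this cone contains $\mathbf R$. It is the same for both losses and for their covariance versions.

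## III. The Limit Law

### A. Assumptions and Further Definitions

We work under the following assumption.

**(A1)** The vectors $\mathbf x_1,\mathbf x_2,\dots$ are independent, centered and Gaussian with identity covariance. They are either real or circular complex.

Put $\omega=\sqrt2$ in the real case and $\omega=1$ in the complex case. In dimension $n$, define

$$z_i=\omega^{-1}(\mathbf x_i\mathbf x_i^H-\mathbf I),\qquad d=\dim\mathbb H_n\sim n^2/\omega^2.$$

The $z_i$ are centered and have identity covariance in $\mathbb H_n$. For a subspace $V\subset\mathbb H_n^0$, let

$$\nu(V)=\min\Big\{N:\ \sum_{i\le N}t_iP_Vz_i=0\text{ for some nonzero }t\ge0\Big\}.$$

For $u\ne0$ the variable $\langle z_1,u\rangle$ has no atoms. So almost surely any $\dim V$ of the $P_Vz_i$ are linearly independent. It follows that, almost surely,

$$\nu(V)\le N\iff \mathrm{pos}(P_Vz_i:i\le N)=V\iff -P_Vz_N\in\mathrm{pos}(P_Vz_i:i<N).\tag{3}$$

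Before time $\nu(V)$, the cone contains no line.

### B. Main Result

**Theorem 1:** Assume (A1) in dimension $M\to\infty$. Let $V\subset\mathbb H_M^0$ be any deterministic subspace of codimension $O(M)$, and let $D=\dim V$. Then

$$\frac{\nu(V)-2D-\frac{4M}{3\pi}}{\sqrt{2D}}\ \Longrightarrow\ \mathcal N(0,1).$$

*Proof:* See Appendix B. ■

Formula (1) would give the same statement without the term $4M/(3\pi)$.

### C. Normals of Supporting Hyperplanes

The first ingredient says that, near the threshold, a supporting normal has no large eigenvalue.

**Lemma 2:** Assume (A1) in dimension $n$, let $N/d\to2$, and fix $\epsilon>0$. With probability tending to one, every $u\in\mathbb H_n$ with $|u|=1$ and $\langle z_i,u\rangle\ge0$ for all $i\le N$ satisfies $\|u\|<\epsilon$.

*Proof:* See Appendix C. ■

The second ingredient identifies the skewness of such a normal. Define

$$q(u)=\mathsf P\{\langle z_1,u\rangle>0\},\qquad q_*=\frac12+\frac{\omega^2}{3\pi n}.$$

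**Proposition 3:** Assume (A1) in dimension $n$. There is $\epsilon_0>0$ such that $q(u)\le3/4$ for all traceless unit $u$ with $\|u\|<\epsilon_0$, and such that the following holds.

Let $V\subset\mathbb H_n^0$ have dimension $k+1$ and codimension $O(n\log n)$, and let $F\subset V$ be a two-dimensional subspace. Let $\pm u$ be the unit normals in $V$ to $P_Vz_1,\dots,P_Vz_k$. Let $\mathcal A_F$ be the event that the cone generated by these vectors contains a nonzero point of $F$. For fixed $\epsilon>0$, put

$$\mathcal E=\{u\in V:\ |u|=1,\ \|u\|<\epsilon_0,\ |q(u)-q_*|>\epsilon/n\}.$$

Then for large $n$, uniformly in $V$ and $F$,

$$\mathcal I:=\mathsf E\Big[1_{\mathcal A_F}\sum_\pm 1_{\mathcal E}(\pm u)\,(1-q(\pm u))^{-k}\Big]\le e^{-c(\epsilon)n}.$$

*Proof:* See Appendix D. ■

The constant in Theorem 1 comes from $D/(1-q_*)=2D+4n/(3\pi)+o(n)$.

## IV. Oracle Selection of Calibration Parameters

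**Theorem 4:** Assume (A1). Let $\mathbf y_i=s_i\mathbf R^{1/2}\mathbf x_i$, where the $s_i$ are almost surely nonzero scalars that may depend on the $\mathbf x_i$. Let $\mathbf R=\mathbf R_M$ be any deterministic positive definite matrix that is not a multiple of $\mathbf I$. As $M\to\infty$,

$$\frac{N_{\rm or}-M^2}{M}\Longrightarrow\mathcal N\Big(1+\frac4{3\pi},\,1\Big)\quad\text{for real data},$$

$$\frac{N_{\rm or}-2M^2}{M}\Longrightarrow\mathcal N\Big(\frac4{3\pi},\,2\Big)\quad\text{for complex data}.$$

*Proof:* Absorb $|s_i|^2/N$ into the weights. The equation $\hat{\mathbf R}=\mathbf R$ becomes

$$\sum_i t_i\mathbf x_i\mathbf x_i^H+\rho\mathbf R^{-1}=\mathbf I.\tag{4}$$

Let $V_0=\mathbb H_M^0$ and $V_1=V_0\cap(\mathbf R^{-1})^\perp$. A solution of (4) has $t\ne0$, because $\mathbf R$ is not scalar. Projecting on $V_1$ gives $\nu(V_1)\le N_{\rm or}$.

Conversely, at $N=\nu(V_0)$ some nonnegative combination of the $\mathbf x_i\mathbf x_i^H$ is a positive multiple of $\mathbf I$. Rescaling solves (4) with $\rho=0$, so $N_{\rm or}\le\nu(V_0)$.

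Apply Theorem 1 to both bounds. For both subspaces, $2D=M^2+M+O(1)$ in the real case and $2D=2M^2+O(1)$ in the complex case. ■

No bound on the condition number of $\mathbf R$ is needed. Scalar $\mathbf R$ is excluded because the ridge alone then gives zero loss. The theorem describes the benchmark and does not provide an estimator, since the exact weights depend on $\mathbf R$.

## V. Application to Random Frames

Unit vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N$ are scalable if $\sum t_i\boldsymbol\theta_i\boldsymbol\theta_i^H=\mathbf I$ for some $t\ge0$. Theorem 1 with $V=\mathbb H_M^0$ gives the following.

**Corollary 5:** Let the $\boldsymbol\theta_i$ be independent and uniform on the unit sphere, and fix $s\in\mathbb R$. The probability of scalability tends to

- $\Phi\big(s-1-\frac4{3\pi}\big)$ in $\mathbb R^M$, when $N=M^2+sM+o(M)$;
- $\Phi\big((s-\frac4{3\pi})/\sqrt2\big)$ in $\mathbb C^M$, when $N=2M^2+sM+o(M)$.

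At $N=2D$, formula (1) equals $1/2$. The true limits are about $0.336$ for real frames and $0.382$ for complex frames.

By John's theorem, the real statement also gives the probability that the unit ball is the ellipsoid of least volume containing the points $\pm\boldsymbol\theta_i$; see [4].

## VI. Conclusions

Oracle sample weights reproduce the precision matrix after about $M^2$ real or $2M^2$ complex observations. The transition has width of order $M$ and a Gaussian profile. The skewness of rank-one matrices delays it by $4M/(3\pi)+o(M)$ observations.

The proof uses the explicit characteristic function of $\mathbf x\mathbf x^H$, so it covers Gaussian and elliptical data only. We have not treated general independent entries, or the value of the oracle loss below the transition.

## Appendix A: Some Useful Estimates

Throughout, $m=\sqrt{2/\pi}$, so that a standard normal $G$ has $\mathsf E|G|=m$ and $\mathsf E|G|^3=2m$.

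### A. The Characteristic Function

For $A\in\mathbb H_n^0$, put $Q=(\mathbf I-i\omega A)^{-1}$. Gaussian integration and two differentiations give, for traceless $B,B'$,

$$\chi(A):=\mathsf Ee^{i\langle z_1,A\rangle}=\det(\mathbf I-i\omega A)^{-1/\omega^2},$$

$$\mathsf E\big[\langle z_1,B\rangle\langle z_1,B'\rangle e^{i\langle z_1,A\rangle}\big]=\chi(A)\big[\mathrm{tr}\,QBQB'+\omega^{-2}\,\mathrm{tr}\,QB\ \mathrm{tr}\,QB'\big].\tag{5}$$

Both formulas extend holomorphically to $A+iA'$ with $\|A'\|<1/\omega$.

If $|A|=1$ and $p\ge\mathrm{tr}A^4$, then

$$|\chi(rA)|\le(1+\omega^2pr^2)^{-1/(2\omega^2p)},\qquad 0\le|\chi(rA)|-e^{-r^2/2}\le r^4\,\mathrm{tr}A^4\,|\chi(rA)|.\tag{6}$$

The first bound is Jensen's inequality for the convex decreasing function $x\mapsto\log(1+\omega^2r^2x)/x$, with the squared eigenvalues as weights. The second follows from $x-x^2/2\le\log(1+x)\le x$.

For orthonormal $u,v\in\mathbb H_n^0$, define

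$$J(u,v)=\frac1{2\pi}\iint_{\mathbb R^2}|\chi(su+tv)|\,ds\,dt\ \ge1.$$

If $\|u\|,\|v\|\le1/20$, then (6) with $p=1/100$ gives

$$J\le1+C(\mathrm{tr}\,u^4+\mathrm{tr}\,v^4).\tag{7}$$

The argument of $\chi(ru)$ is $-\frac\omega3r^3\mathrm{tr}\,u^3+O(r^5\|u\|\,\mathrm{tr}\,u^4)$, and it is also $O(r^3\|u\|_3^3)$. Insert this into the inversion formula $2q(u)-1=\frac2\pi\int_0^\infty \mathrm{Im}\,\chi(ru)\,dr/r$. Using (6) and $\|u\|_3^9\le\|u\|\,\mathrm{tr}\,u^4$, we obtain, for unit $u$ with $\|u\|\le1/20$,

$$2q(u)-1=\lambda_0\,\mathrm{tr}\,u^3+O(\|u\|\,\mathrm{tr}\,u^4),\qquad\lambda_0=-\omega m/3.\tag{8}$$

### B. Traces of Multiplication Operators

On the complexification of $\mathbb H_n$, the map $B\mapsto QBQ$ has trace

$$\tfrac12\big((\mathrm{tr}\,Q)^2+\mathrm{tr}\,Q^2\big)\ \text{ in the real case},\qquad(\mathrm{tr}\,Q)^2\ \text{ in the complex case}.\tag{9}$$

Let $L_A$ denote the map $B\mapsto AB+BA$, compressed to a subspace of codimension $O(n\log n)$. Compression changes a trace by at most the codimension times the operator norm. Hence, for traceless $A$ with $|A|=1+o(1)$ and $\|A\|=O(n^{-0.49})$,

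$$\mathrm{tr}\,L_A=o(n),\qquad\mathrm{tr}\,L_A^2=2n/\omega^2+o(n).\tag{10}$$

### C. Typical Pairs

Let $V,F$ be as in Proposition 3. Let $\mathcal G$ be the set of orthonormal pairs $(u,v)$ in $V$ with the following properties.

- **(G1)** $\|u\|,\|v\|\le n^{-0.49}$.
- **(G2)** Every unit $A$ in their span has $|\mathrm{tr}A^3|\le n^{-0.8}$ and $|n\,\mathrm{tr}A^4-2|\le n^{-0.3}$. Moreover $|n\,\mathrm{tr}\,u^2v^2-1|\le n^{-0.3}$.
- **(G3)** The matrices $u^2-\mathbf I/n$ and $v^2-\mathbf I/n$ are within distance $n^{-0.8}$ of $V\cap F^\perp$.

**Lemma 6:** A uniformly random orthonormal pair satisfies $\mathsf P(\mathcal G^c)\le C\exp(-cn^{1.02})$.

*Proof:* Let $G_1,G_2$ be independent centered Gaussian vectors in $\mathbb H_n$ with covariance $d^{-1}$ times the identity. Generate $(u,v)$ by orthonormalizing $P_VG_1,P_VG_2$. Then

$$|u-G_1|+|v-G_2|=O_P\big(\sqrt{\log n/n}\big).$$

Standard estimates for the Gaussian ensembles [17] give $\|G_1\|=O_P(n^{-1/2})$, $\mathrm{tr}\,G_1^3=O_P(n^{-3/2})$, $n\,\mathrm{tr}\,G_1^4=2+O_P(1/n)$ and $n\,\mathrm{tr}\,G_1^2G_2^2=1+O_P(1/n)$. The first three also hold for each fixed unit combination of $G_1,G_2$. By polynomial interpolation they hold for all such combinations simultaneously.

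The traceless part of $G_1^2$ has a conjugation-invariant law, so it is isotropic in $\mathbb H_n^0$. Its projection on a fixed subspace of dimension $O(n\log n)$ is therefore $O_P(\sqrt{\log n}/n)$. Thus each quantity bounded in (G1)–(G3) is, in probability, of smaller order than its tolerance.

A 1-Lipschitz function of a uniform orthonormal pair deviates from its median by more than $x$ with probability at most $Ce^{-cn^2x^2}$ [17, Sec. 4.4]. This gives the claim for (G1). On the set (G1), the cubic quantities and those in (G3) have Lipschitz constant $O(n^{-0.49})$. The normalized quartic quantities have Lipschitz constant $O(n^{0.02})$. Applying concentration to Lipschitz extensions bounds the remaining failure probabilities by $C\exp(-cn^{1.3})$. ■

## Appendix B: Proof of Theorem 1

Put $n=M+\lceil2\log M\rceil$. Extend each $\mathbf x_i$ by independent coordinates and pad the matrices of $V$ with zeros. This does not change $\nu(V)$.

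With $\ell=\lfloor M\log M\rfloor$, choose nested subspaces $V_k\subset\mathbb H_n^0$ for $|k-D|\le\ell$, with $\dim V_k=k$ and $V_D=V$. Their codimensions are $O(n\log n)$, and $\nu_k=\nu(V_k)$ is nondecreasing in $k$. Fix $x\in\mathbb R$ and an integer

$$N=D/(1-q_*)+x\sqrt{2D}+O(1).$$

It suffices to show that $\mathsf P\{\nu_D\le N+1\}\to\Phi(x)$.

### A. Counting Facets

Fix $D-\ell\le k<D+\ell$ and work in $V_{k+1}$, omitting the projections. Let $e$ be a unit normal to $V_k$, let $z_0$ be an additional observation, and consider the line $-z_0+\mathbb Re$. Almost surely it misses the span of any $k-1$ of $z_1,z_2,\dots$, and it is not contained in the span of any $k$.

Let $\mathcal A_k$ be the event that the line meets $\mathrm{pos}(z_1,\dots,z_k)$. Let $u$ be the unit normal to these vectors with $\langle u,z_0\rangle>0$.

Take $N'>k$ and count $z_0$ as one of $N'+1$ observations. By (3), the event $\nu_k\le N'+1<\nu_{k+1}$ says that the line meets $\mathrm{pos}(z_1,\dots,z_{N'})$ while $-z_0$ lies outside this cone. This happens exactly when the line meets a facet whose hyperplane separates $-z_0$ from the cone, and that facet is unique. Hence

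$$\mathsf P\{\nu_k\le N'+1<\nu_{k+1}\}=\binom{N'}k\mathsf E\big[1_{\mathcal A_k}q(u)^{N'-k}\big].\tag{11}$$

The line meets at most two facets, so the expected number of facets met satisfies

$$\binom{N'}k\mathsf E\Big[1_{\mathcal A_k}\sum_\pm q(\pm u)^{N'-k}\Big]\le2.\tag{12}$$

If $\nu_{k+1}=N'+1$, then at least one facet is met when $z_{N'+1}$ plays the role of $z_0$. Indeed, the cone then contains $-z_0$ but contains no line.

### B. Localization

Conditionally on $z_0$, we have $\mathcal A_k\subset\mathcal A_F$ with $F=\mathrm{span}(z_0,e)$. By Proposition 3, we may let $\epsilon=\epsilon_n\to0$ so slowly that $\mathcal I\le n^{-3}$ for all $k$ and $F$. Put $\mathcal Q=[q_*-\epsilon_n/n,\ q_*+\epsilon_n/n]$ and

$$c_k^\pm=\mathsf E\big[1_{\mathcal A_k}1\{q(\pm u)\in\mathcal Q\}(1-q(\pm u))^{-k}\big].$$

Write $b(k;N',p)$ for the binomial probabilities, so that

$$\binom{N'}kq^{N'-k}=b(k;N',1-q)(1-q)^{-k},\qquad\sum_{N'\ge k}\binom{N'}kq^{N'-k}=(1-q)^{-k-1}.$$

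Taking $N'=2k$ in (12) gives $c_k^\pm\le Cn$.

Let $\Omega$ be the event of Lemma 2, with tolerance $\epsilon_0$, for the first $2D-\ell$ observations. On $\Omega$, every facet normal at every later time has spectral norm below $\epsilon_0$. For $k=D-\ell$, summing the facet counts over $N'>N$ gives

$$\mathsf P\{\nu_{k+1}>N+1\}\le\mathsf P(\Omega^c)+4n^{-3}+Cn\sum_{N'>N}\sup_{q\in\mathcal Q}b(k;N',1-q).$$

Here $N'(1-q)-k\ge\ell/2+(N'-N)/4$. By Hoeffding's inequality the last sum is at most $Cn^2e^{-c\log^2n}$. Thus $\mathsf P\{\nu_{D-\ell}>N+1\}\to0$.

In the other direction, (1) bounds the probability that the origin is in the convex hull of $N$ i.i.d. points in $\mathbb R^D$, provided that $D$ points almost surely do not suffice [7], [8, Th. 8]. Applied in dimension $D+\ell$, this gives $\mathsf P\{\nu_{D+\ell}\le N+1\}\to0$.

Therefore the probabilities (11) with $N'=N$, summed over $D-\ell\le k<D+\ell$, tend to one. Their events are disjoint, so the total contribution of $q(u)\notin\mathcal Q$ is at most $\mathsf P(\Omega^c)+2\ell n^{-3}\to0$.

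### C. Deconvolution

Put $s=\sqrt{D/2}$ and

$$\mu_n=s^{-1}\sum_kc_k^+\,\delta_{(k-D)/s}.$$

For every $N'$, the probabilities (11) sum to at most one. Also $b(k;N',1-q)\ge c/s$ when $|k-N'/2|\le s$ and $q\in\mathcal Q$. Hence $\mu_n$ gives uniformly bounded mass to all unit intervals.

For $k=D+ys$ and $q\in\mathcal Q$, Stirling's formula gives $s\,b(k;N,1-q)\to\varphi(y-x)$ locally uniformly in $y$, with the upper bound $Ce^{-c(y-x)^2}$. So every vague subsequential limit $\mu$ satisfies

$$\int\varphi(y-x)\,\mu(dy)=1.$$

The measures $\mu_n$ do not depend on $x$, so this holds for all $x$. Since $\mu$ is tempered and the Fourier transform of $\varphi$ has no zeros, $\mu$ is Lebesgue measure. Summing (11) over $k\ge D$ now gives

$$\mathsf P\{\nu_D\le N+1\}\longrightarrow\int_0^\infty\varphi(y-x)\,dy=\Phi(x).\qquad■$$

## Appendix C: Proof of Lemma 2

Let $j=\lfloor\sqrt n\rfloor$. For a $j$-dimensional subspace $S$, let $\mathcal U_S$ consist of the matrices $a\oplus b$, block diagonal on $S\oplus S^\perp$, with

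$$\epsilon\le|a|\le1,\qquad|b|\le1,\qquad\|b\|\le j^{-1/2}.$$

Every unit $u$ with $\|u\|\ge\epsilon$ belongs to some $\mathcal U_S$.

We use a standard consequence of symmetrization and contraction [18, Ch. 4]. Let $\zeta_i$ be i.i.d. isotropic vectors in dimension $d'$. Let $\phi_i$ be i.i.d. Lipschitz functions, independent of them, whose Lipschitz constants and values at zero have bounded second moments. Then

$$\mathsf E\sup_{|u|\le1}\Big|\frac1N\sum_i\phi_i(\langle\zeta_i,u\rangle)-\mathsf E\phi_1(\langle\zeta_1,u\rangle)\Big|\le C\sqrt{d'/N}.\tag{13}$$

### A. Gaussian Bulk

Fix $S$. Let $g_i$ be independent standard Gaussian vectors in the space of blocks $b$, and put $X_i=\langle z_i,a\rangle+\langle g_i,b\rangle$. Let $g$ be another copy of $g_1$, and let $h\in\mathbb R^N$ be standard Gaussian. For fixed $K$, Gordon's min–max comparison [19], applied conditionally on the $z_i$, gives

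$$2K\,\mathsf E\min_{\mathcal U_S}\sum_i(X_i)_-\ \ge\ \mathsf E\min_{\mathcal U_S}\max_{t\in[0,2K]^N}\Big[|b|\big(\langle h,t\rangle-|g||t|\big)-\sum_it_i\langle z_i,a\rangle\Big]-O(\sqrt N).$$

Choose

$$t_i=\min((h_i)_+,K)\,(1+\eta\psi_i),\qquad\psi_i=\min(\langle z_i,a\rangle_-,1),\qquad0<\eta<1.$$

The block $a$ ranges over $O(n)=o(N)$ dimensions. By (13), the empirical averages may therefore be replaced by expectations uniformly in $a$. Up to $o(1)$,

$$\frac{\langle h,t\rangle}N\ge\Big(\frac12-\delta_K\Big)(1+\eta\mathsf E\psi_1),\qquad\frac{|g||t|}N\le\frac12(1+\eta\mathsf E\psi_1+\eta^2),$$

where $\delta_K\to0$ as $K\to\infty$. The second bound uses $d/N\to1/2$.

The variable $\langle z_1,a\rangle$ is centered, has variance at least $\epsilon^2$, and has bounded fourth moment. So $-\mathsf E[t_1\langle z_1,a\rangle]\ge c(\epsilon)\eta$ for $K\ge1$. Taking $\eta$ small and then $K$ large, we obtain

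$$\liminf\ \mathsf E\min_{\mathcal U_S}\frac1N\sum_i(X_i)_->0.$$

The same holds with $s_-$ replaced by $f(s)=\min(s_-,K')$ for a large constant $K'$. Indeed,

$$(X_i)_--f(X_i)\le(|\langle z_i,a\rangle|-K'/2)_++2\langle g_i,b\rangle^2/K'.$$

By (13) and the operator norm bound for a Gaussian matrix, the expected supremum of the average of the right side is $O(1/K')+o(1)$.

### B. Replacement

Let $\Xi_S=\min_{u\in\mathcal U_S}N^{-1}\sum_if(\langle z_i,u\rangle)$. We show that $\mathsf E\Xi_S$ differs from its Gaussian counterpart by $o(1)$.

By (13) with $\phi_i=|\cdot|$, passing to a $\delta$-net of $\mathcal U_S$ costs $O(\delta)$ in both models. Replacing the minimum over the net by

$$-\frac1{\lambda N}\log\sum_u\exp\Big(-\lambda\sum_if(\langle z_i,u\rangle)\Big)$$

costs $O(\lambda^{-1}\log(C/\delta))$.

Now replace the $S^\perp$ block of one $z_i$ at a time by $g_i$. This block is independent of the $S$ block. Each replacement changes the expectation by $(\lambda N)^{-1}$ times the difference between two values of $\mathsf E\log\int e^{-\lambda f}d\pi$. Here $\pi$ is a probability measure on the net that is independent of observation $i$.

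Approximate the logarithm uniformly on $[e^{-\lambda K'},1]$ by a polynomial. The difference then involves only the joint law of a bounded number of variables $\langle z_i,b\rangle$. A fixed linear combination of them is a sum of independent centered terms with coefficients $O(j^{-1/2})$. By the central limit theorem the difference tends to zero, uniformly in the blocks.

Letting $n\to\infty$, then $\lambda\to\infty$, then $\delta\to0$, we get $\mathsf E\Xi_S\ge2c_0$ for some $c_0>0$ and all large $n$.

### C. Union Bound

Since $f$ is bounded, the bounded differences inequality gives $\mathsf P\{\Xi_S<c_0\}\le e^{-cN}$. The subspaces $S$ have a $1/n$-net, in the spectral distance between projections, of size $\exp(O(n^{3/2}\log n))$. So $\Xi_S\ge c_0$ on the whole net with probability tending to one.

An orthogonal or unitary conjugation taking any $S$ to a nearby net point moves $\mathcal U_S$ by $O(1/n)$. By (13), it follows that $\Xi_S\ge c_0/2$ for every $S$ with probability tending to one. A matrix satisfying all the constraints has value zero, so it lies in no $\mathcal U_S$. ■

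## Appendix D: Proof of Proposition 3

We will choose small constants $\epsilon_0\ll\epsilon_1\le1/20$. By (8), $|2q(u)-1|\le C\epsilon_0$ when $\|u\|<\epsilon_0$, which gives the first assertion. Note that $k\omega^2/n=n+o(n)$.

### A. An Integral Bound

For a unit vector $u\in V\setminus F^\perp$, put $H_u=V\cap u^\perp$. Let $y$ be a unit vector spanning $F\cap H_u$. Let $Z_u:\mathbb R^k\to H_u$ have columns $P_{H_u}z_i$. When $u$ is the random normal, $\mathcal A_F$ says that $t=\pm Z_u^{-1}y$ is nonnegative for one choice of sign.

We first remove nearly singular configurations. The Carbery–Wright inequality [20] gives $\mathsf P\{|\langle z_1,A\rangle|\le x\}\le C\sqrt x$ for $|A|=1$. So, outside an event of probability at most $e^{-n^3}$, two properties hold:

- all $|z_i|\le e^{2n^3}$;
- all successive Gram–Schmidt distances are at least $e^{-4n^3}$, both in the list $(P_Vz_j)_{j\le k}$ and in each list formed by an orthonormal basis of $F$ followed by $(P_Vz_j)_{j\ne i}$.

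Cramer's rule then gives $\|Z_u^{-1}\|\le T$ and $\min_i|t_i|\ge1/T$, where $T=e^{n^6}$. The exceptional event contributes at most $2\cdot4^ke^{-n^3}\le e^{-n^2}$ to $\mathcal I$.

Put $\sigma=T^{-3}$, and let $\varphi_\sigma$ be the centered Gaussian density on $H_u$ with covariance $\sigma^2$ times the identity. Outside the exceptional event,

$$1_{\mathcal A_F}\le3\sum_\pm|\det Z_u|\int_{\mathbb R_+^k}e^{-\sigma^2|t|^2/2}\varphi_\sigma(Z_ut\mp y)\,dt.\tag{14}$$

To see this, substitute $t=Z_u^{-1}(\pm y+\sigma g)$ with $g$ standard Gaussian.

The map $u\mapsto(\langle z_i,u\rangle)_{i\le k}$ on the unit sphere of $V$ vanishes exactly at the two normals, with Jacobian $|\det Z_u|$. Hence, for nonnegative lower semicontinuous $\Psi$,

$$\sum_\pm\Psi(\pm u)\le\liminf_{h\downarrow0}\int\Psi(u)\,|\det Z_u|\prod_{i\le k}h^{-1}\varphi(\langle z_i,u\rangle/h)\,du.$$

Apply this to (14) and use Fatou's lemma. Write both Gaussian kernels as Fourier integrals. Then use Andréief's identity, which for i.i.d. columns $\zeta_i$ reads

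$$\mathsf E\Big[\det(\zeta_1,\dots,\zeta_k)^2\prod_i f(\zeta_i)\Big]=k!\,\det\mathsf E[f(\zeta_1)\zeta_1\zeta_1^T].$$

It remains valid when $f$ depends on the whole observation. Let $\mathcal K(A)$ be the $k\times k$ matrix of the bilinear form (5) on $H_u$, and put

$$\mathcal C(\xi)=\frac1{2\pi}\int_{\mathbb R}\int_0^\infty e^{-\sigma^2t^2/2}\mathcal K(su+t\xi)\,dt\,ds.$$

We obtain

$$\mathcal I\le e^{-n^2}+\frac{3\,k!}{(2\pi)^k}\sum_\pm\int_{\mathcal E}(1-q(u))^{-k}\int_{H_u}e^{\mp i\langle\xi,y\rangle-\sigma^2\langle\xi,\xi\rangle/2}\det\mathcal C(\xi)\,d\xi\,du.\tag{15}$$

Before the limit $h\downarrow0$, the integrand of $\mathcal C$ has an extra factor $e^{-h^2s^2/2}$. The next subsection supplies an integrable bound, independent of $h$, that justifies removing it.

### B. Atypical Pairs

Write $\xi=\varrho v$ with $|v|=1$, and put $\gamma_0=(1+\sigma^2/\varrho^2)^{-1/2}$. Assume $\|u\|<\epsilon_0$.

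Let $\tau_j(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $j$. The $j$th elementary symmetric function of the eigenvalues of $A^2$ is at least $\tau_0^2\cdots\tau_{j-1}^2/j!$. Therefore

$$|\chi(A)|\le\det(\mathbf I+A^2)^{-1/4}\le C(1+|A|)^{-1/2}(1+\tau_8(A)^2)^{-2}.$$

Let $b=\min_s\tau_8(su+v)$, attained at $s_0$. Then $\tau_8(su+tv)\ge|t|b$. Since $\tau_{16}(u)\ge1/2$, the triangle inequality also gives $\tau_8(su+tv)\ge|s-ts_0|/4$. In particular $|s_0|\le4$, and

$$|\chi(su+tv)|\le\frac{C}{(1+|t|)^{1/2}(1+t^2b^2)(1+|s-ts_0|^2)},\qquad J\le Cb^{-1/2}.\tag{16}$$

For self-adjoint $A$ we have $\|Q\|\le1$, so (5) gives $\|\mathcal K(A)\|_1\le(k+n)|\chi(A)|$. With (16), this yields

$$\|2\varrho\,\mathcal C(\xi)\|_1\le(k+n)\min(J,C\varrho/\sigma).$$

The arithmetic–geometric mean inequality for singular values now gives

$$|\det(2\varrho\,\mathcal C(\xi))|\le Ce^n\gamma_0J^k.\tag{17}$$

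**Lemma 7:** For a suitable $\epsilon_0$, a uniform orthonormal pair in $V$ satisfies, for large $n$,

$$\mathsf E\big[(2-2q(u))^{-k}J^k;\ \|u\|<\epsilon_0,\ \mathcal G^c\big]\le\exp(-n^{1.01}).$$

*Proof:* Suppose first that $\|v\|\le\epsilon_1$, and put $Y=\max(\|u\|_4,\|v\|_4)\le\sqrt{\epsilon_1}$. By (7) and (8), the integrand is at most $\exp(Ck(|\mathrm{tr}\,u^3|+Y^4))$.

For $x\ge C'n^{-1/4}$ with $C'$ large, concentration gives $\mathsf P\{Y>x\}\le Ce^{-ckx^2}$. On $\{\|u\|_4\le2x\}$, the function $\mathrm{tr}\,u^3$ is odd and $12x^2$-Lipschitz. It has an odd Lipschitz extension, so for every fixed $\lambda$,

$$\mathsf E\big[e^{\lambda k|\mathrm{tr}\,u^3|};\ Y\le2x\big]\le Ce^{C\lambda^2kx^4}.$$

Split into dyadic ranges of $Y$ and use the Cauchy–Schwarz inequality. The second moment of the integrand is at most

$$e^{Cn}+C\sum_x e^{Ckx^4-ckx^2},$$

where $x$ runs over dyadic values between $C'n^{-1/4}$ and $\sqrt{\epsilon_1}$. For small $\epsilon_1$, which we now fix, this is at most $e^{Cn}$. By Lemma 6, this part of the expectation is at most $\exp(Cn-cn^{1.02})$.

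Now suppose that $\|v\|>\epsilon_1$, and condition on $u$. A ball of radius $x$ covers at most a fraction $x^{k-1}$ of the unit sphere of $H_u$. The matrices of rank at most $j$ and bounded norm have a $\delta$-net of size $(C/\delta)^{Cjn}$ [21]. Project these nets on $H_u$. With $\tau=\tau_{\lfloor\sqrt n\rfloor}(v)$, we get

$$\mathsf P\{b\le x\}\le(C/x)^{Cn}(2x)^{k-1},\qquad\mathsf P\{\tau\le x\}\le e^{o(k)}(x+1/n)^{k-1}.\tag{18}$$

By (16) and the first bound, $\mathsf E[J^k;\ b\le b_0]\le2^{-k}$ for a small constant $b_0$.

When $b>b_0$, (16) shows that $J$ is bounded. It also shows that the part of its integral outside a disc of radius $L=L(\eta)$ is at most any prescribed $\eta$.

On that disc, write $\log|\chi(A)|=-|A|^2/2+\mathrm{tr}f(A)$, where

$$f(x)=\frac{x^2}2-\frac{\log(1+\omega^2x^2)}{2\omega^2},\qquad|f'(x)|\le x^2.$$

Removing $su$ from $A=su+tv$ changes $\mathrm{tr}f(A)$ by at most $\epsilon_0L^3$. The eigenvalues of $v$ counted in $\tau$ are $O(n^{-1/4})$, and another eigenvalue exceeds $\epsilon_1$ in modulus. Hence, on the disc,

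$$|\chi(su+tv)|\le(1+\epsilon_1^2t^2)^{-1/4}\exp\big(-s^2/2-\tau^2t^2/2+\epsilon_0L^3+o(1)\big).$$

Choose $\eta$ and then $\epsilon_0$ small. Integration gives $J\le(1-c_1)/\tau$, where $c_1>0$ depends only on $\epsilon_1$. Since $J$ is also bounded, the second bound in (18) gives

$$\mathsf E[J^k;\ b>b_0,\ \|v\|>\epsilon_1]\le(1-c_1)^ke^{o(k)}.$$

Finally, $(2-2q(u))^{-k}\le e^{C\epsilon_0k}$. For small $\epsilon_0$, the case $\|v\|>\epsilon_1$ therefore contributes at most $e^{-ck}$. ■

On $\mathcal G$ we have $J\le1+C/n$ by (7). Thus (17) is integrable in (15), as required there.

### C. Deformation of the Contour

On typical pairs, (17) loses a factor $e^{Cn}$ because it ignores oscillation. We recover this factor by moving $\xi$ into the complex domain.

Fix $u$ and put $\mathcal G_u=\{v:(u,v)\in\mathcal G\}$. Let $\mathcal D$ be the cone of those $\xi\ne0$ whose direction is at distance less than $1/n$ from $\mathcal G_u$. On $\mathcal D$, conditions (G1)–(G3) hold up to constant factors.

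With $a=\langle\xi,\xi\rangle^{1/2}$ and $r^2=s^2+t^2$, define

$$\mathcal C_0(\xi)=\frac1{2\pi a}\iint_{t\ge0,\ r\le n^{0.6}}e^{-\sigma^2t^2/(2a^2)}\,\mathcal K(su+t\xi/a)\,ds\,dt.$$

For real $\xi\in\mathcal D$, (6) with $p=C/n$ gives $\|2\varrho(\mathcal C-\mathcal C_0)\|_1\le e^{-cn\log n}$. Along the segment between the two matrices, the argument for (17) bounds the norm of the adjugate by $\gamma_0e^{Cn}$. So replacing $\mathcal C$ by $\mathcal C_0$ changes $\det(2\varrho\,\mathcal C)$ by at most $\gamma_0e^{-cn\log n}$.

Choose a smooth function $\theta$ from the unit sphere of $H_u$ to $[0,1]$. Take it equal to one on $\mathcal G_u$, supported in $\mathcal D$, and with gradient $O(n)$. Put

$$w(v)=-\theta(v)\,\omega m\,P_{H_u\cap y^\perp}\big(u^2+\tfrac23v^2\big),\qquad W(\xi)=\varrho\,w(v).$$

By (G2) and (G3), the projection differs from $u^2+\frac23v^2-\frac5{3n}\mathbf I$ by $O(n^{-0.8})$. The matrices $\sqrt n(u^2-\mathbf I/n)$ and $\sqrt n(v^2-\mathbf I/n)$ are asymptotically orthonormal. Consequently $\|w\|$ and $\langle v,w\rangle$ are $O(n^{-0.8})$, and

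$$\frac k2|w|^2=\frac{13}{18}\theta^2m^2n+o(n),\qquad k\omega m\langle u^2+2v^2,w\rangle=-\frac73\theta m^2n+o(n).\tag{19}$$

**Lemma 8:** Uniformly for $\xi\in\mathcal D$,

$$\big|\det\big(2\varrho\,\mathcal C_0(\xi+iW)\big)\,\det(I+i\nabla W)\big|\le\gamma_0\exp\Big(m^2n\big(1-\tfrac73\theta+\tfrac76\theta^2\big)+o(n)\Big).$$

*Proof:* Put

$$v'=v+iw,\qquad\zeta=\langle v',v'\rangle=1-|w|^2+2i\langle v,w\rangle,\qquad A=su+tv'/\sqrt\zeta.$$

Then $\mathrm{tr}A=0$ and $\mathrm{tr}A^2=r^2$. The difference between $A$ and $su+tv$ has Frobenius norm $O(rn^{-1/2})$ and spectral norm $O(rn^{-0.8})$.

For $r\le n^{0.6}$ we therefore stay in the domain of holomorphy, with $\|Q\|\le2$. The derivative of $\log\chi$ in a traceless direction $B$ is $i\omega^{-1}\mathrm{tr}((Q-\mathbf I)B)$. So the deformation changes $\log\chi$ by $O(r^2n^{-1/2})$. By (6), the region $r>\log n$ contributes at most $\gamma_0e^{-c\log^2n}$ to $2\varrho\,\mathcal C_0$ in trace norm.

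For $r\le\log n$, expanding the logarithm and using (G1) and (G2) gives

$$\chi(A)=e^{-r^2/2}\Big[1-\frac{i\omega}3\mathrm{tr}A^3+\frac{\omega^2r^4}{2n}+\tilde O(n^{-1.3})\Big],\qquad\mathrm{tr}A^3=\tilde O(n^{-0.8}).\tag{20}$$

By (5), $\mathcal K(A)/\chi(A)$ equals $I+i\omega L_A$, plus a term of spectral norm $\tilde O(n^{-0.98})$, plus a term of trace norm $\tilde O(1)$. Since $\mathrm{tr}\,Q=n-\omega^2r^2+\tilde O(n^{-0.49})$, formula (9) gives

$$\mathrm{tr}\big(\mathcal K(A)/\chi(A)\big)=k-2nr^2+\tilde O(n^{0.51}).\tag{21}$$

We integrate these expansions. The Gaussian weight in $2\varrho\,\mathcal C_0$ has total variation $O(\gamma_0)$ and total mass

$$\gamma=(\zeta+\sigma^2/\varrho^2)^{-1/2}=\gamma_0(1+O(n^{-0.8})),\qquad|\gamma|\le\gamma_0(1-|w|^2)^{-1/2}.$$

After normalization, polynomials in $A$ have the same averages as polynomials in $Gu+|G'|\gamma v'$, for independent standard normals $G,G'$. Hence $2\varrho\,\mathcal C_0=\gamma(I+E+E')$, where $\|E'\|_1=\tilde O(1)$ and

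$$E=i\omega m\gamma_0L_v+\tilde O(n^{-0.8})\quad\text{in spectral norm}.$$

From (20) and (21),

$$\mathrm{tr}\,E=-ik\omega m\Big(\gamma\,\mathrm{tr}\,u^2v'+\frac23\gamma^3\,\mathrm{tr}\,v'^3\Big)+\frac n2(3+2\gamma_0^2+3\gamma_0^4)-2n(1+\gamma_0^2)+o(n).$$

The two explicit multiples of $n$ cancel at $\gamma_0=1$. Taking real parts,

$$\mathrm{Re}\,\mathrm{tr}\,E=k\omega m\langle u^2+2v^2,w\rangle+O(n(1-\gamma_0))+o(n).$$

By (10), $-\frac12\mathrm{tr}\,E^2=m^2\gamma_0^2n+o(n)$. The higher terms of $\log\det(I+E)$ are $O(k\|E\|^3)=o(n)$. Adding $E'$ multiplies the modulus of the determinant by at most $e^{2\|E'\|_1}$. Since $\gamma_0^{k-1}e^{Cn(1-\gamma_0)}\le1$, we conclude that

$$|\det(2\varrho\,\mathcal C_0)|\le\gamma_0\exp\Big(\frac k2|w|^2+k\omega m\langle u^2+2v^2,w\rangle+m^2n+o(n)\Big).\tag{22}$$

The derivative $\nabla W$ equals the real symmetric operator $-\frac23\theta\omega mL_v$, plus a term of bounded rank and polynomially bounded norm. By (10),

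$$|\det(I+i\nabla W)|\le\exp\big(\tfrac49\theta^2m^2n+o(n)\big).$$

Combine this with (19) and (22), using $\frac{13}{18}+\frac49=\frac76$. ■

After replacing $\mathcal C$ by $\mathcal C_0$, the inner integrand of (15) is holomorphic along the deformation $\xi+i\kappa W(\xi)$, $0\le\kappa\le1$. The field $W$ vanishes near the lateral boundary of $\mathcal D$. Lemma 8 also applies with $\kappa\theta$ in place of $\theta$, so the integrand stays bounded near the origin. Because $W\perp y$, the exponential factor has modulus at most $e^{-\sigma^2\varrho^2/4}$.

Stokes' theorem therefore allows the substitution $\xi\mapsto\xi+iW(\xi)$ on $\mathcal D$, with its Jacobian. Use Lemma 8 on $\mathcal D$ and (17) elsewhere. Then pass to polar coordinates, using

$$\int_0^\infty\gamma_0e^{-\sigma^2\varrho^2/4}\frac{d\varrho}\varrho\le C\log(1/\sigma),\qquad\frac{k!}{(2\pi)^k}|S^k||S^{k-1}|=2k.$$

Both quantities are polynomial in $n$. On $\mathcal G$ we have $\theta=1$, and the exponent in Lemma 8 is $-m^2n/6+o(n)$. Off $\mathcal G$, all our bounds are at most $\gamma_0e^{Cn}J^k$, so Lemma 7 applies. For a uniform orthonormal pair $(u,v)$, this gives

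$$\mathcal I\le e^{-m^2n/6+o(n)}\,\mathsf E\big[(2-2q(u))^{-k};\ u\in\mathcal E,\ \mathcal G\big]+e^{-n^{1.01}/2}.\tag{23}$$

### D. Integration over the Normal

We claim that, for every fixed real $\lambda$,

$$\mathsf E\big[e^{\lambda k\,\mathrm{tr}\,u^3};\ \mathcal G\big]\le\exp\Big(\frac32\lambda^2\frac kn+o(n)\Big).\tag{24}$$

Let $G$ be a centered Gaussian vector in $V$ with covariance $k^{-1}$ times the identity, and put $u=G/|G|$. The map $G\mapsto G-\lambda P_VG^2$ is injective on the convex set $\{\|G\|\le2n^{-0.49}\}$, since its derivative $I-\lambda L_G$ is close to the identity there. The image has Gaussian measure at most one. Hence

$$\mathsf E\Big[\exp\Big(\lambda k\,\mathrm{tr}\,G^3-\frac k2\lambda^2|P_VG^2|^2\Big)\det(I-\lambda L_G);\ \|G\|\le2n^{-0.49}\Big]\le1.$$

Restrict further to $\mathcal G_u\ne\emptyset$ and $\big||G|-1\big|\le1/n$. The latter event is independent of $u$ and has probability bounded below. On the restricted set,

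$$k\,\mathrm{tr}\,G^3=k\,\mathrm{tr}\,u^3+o(n),\qquad|P_VG^2|^2=\frac{1+o(1)}n,\qquad\log\det(I-\lambda L_G)=-\lambda^2\frac kn+o(n),$$

by (G1)–(G3) and (10). This proves (24).

On $\mathcal G$, formula (8) gives

$$(2-2q(u))^{-k}=\exp\big(\lambda_0k\,\mathrm{tr}\,u^3+o(n)\big).$$

Since $2q_*-1=3\lambda_0^2/n$, it also shows that $u\in\mathcal E$ implies $|n\,\mathrm{tr}\,u^3-3\lambda_0|\ge\epsilon$ for large $n$. Apply Markov's inequality with (24) at $\lambda=\lambda_0\pm\epsilon/3$. The expectation in (23) is then at most

$$\exp\Big(\frac kn\Big(\frac32\lambda_0^2-\frac{\epsilon^2}6\Big)+o(n)\Big).$$

Finally,

$$\frac32\lambda_0^2\,\frac kn=\frac{m^2n}6+o(n),$$

which cancels the prefactor in (23). What remains is $\mathcal I\le\exp(-\epsilon^2n/(6\omega^2)+o(n))$. ■
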